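# COUNTING THE RUNAWAY EIGENVALUES OF PERTURBED QR PRECONDITIONERS WITH A COMPLEX SHIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Avron, Ng, and Toledo on perturbed QR factorizations. Its central claim is that the pencil $(S,T)=(A^*A,\ A^*A+B^*B-C^*C)$ has at most $\operatorname{rank}\left[\begin{smallmatrix}B\\ C\end{smallmatrix}\right]$ determined eigenvalues other than 1, even if $T$ is singular or indefinite. Once the common null space of $S$ and $T$ is removed, $S+iT$ is invertible, and the claim follows from the independence of the eigenspaces of an ordinary matrix. With algebraic multiplicities, the count is exactly $\operatorname{rank}(B^*B-C^*C)$. We also prove the companion spectral theorems without a minimax principle, supplying the rank and index conditions that some of their statements need.

## 1. Introduction

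This paper shows that the eigenvalue count behind perturbed QR preconditioning follows from one matrix inversion. Avron, Ng, and Toledo [1] precondition a least-squares problem with the $R$ factor of a matrix that differs from the coefficient matrix in a few rows. Their main result, [1, Theorem 4.1], bounds the number of generalized eigenvalues that differ from 1. They call these eigenvalues *runaways*.

The bound is easy when the preconditioner $T$ is invertible. The theorem, however, allows both matrices of the pencil $(S,T)$ to be singular, and it allows $T$ to be indefinite. We invert $S+iT$ instead of $T$. This treats zero, nonzero, and infinite eigenvalues together, and it needs no spectral theorem, canonical form, or determinant. We prove all three claims of the theorem with no added hypothesis. A few more lines give the exact number of runaways, counted with algebraic multiplicity.

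We also prove the remaining theorems of [1, Section 4]. They concern replaced columns, inexact preconditioners, and the size of the runaways. For these we use classical arguments, which make the generalized Courant-Fischer theorem of [1] and its appendix unnecessary. Three of these companion statements need a small correction, which we point out where it occurs.

References to [1], including remarks on its proofs, are to the manuscript of July 2007. Our Theorems 4.1–4.4 have the same numbers as their counterparts there.

## 2. Background

**2.1. Runaways and LSQR.** In exact arithmetic, LSQR [8] with a nonsingular preconditioner $R$ terminates after at most as many steps as $(A^*A,R^*R)$ has distinct eigenvalues. If there are at most $\rho$ runaways, then $\rho+1$ steps suffice.

**2.2. Earlier Proofs of the Count.** The shortest earlier argument that we know of is presented in Mahoney's notes [5]. It observes that $T^{-1}S=I-T^{-1}(T-S)$ is a low-rank perturbation of the identity. It requires an invertible $T$, so it does not give the whole theorem. Our proof extends this idea to the general case at almost no cost in length.

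The proof in [1] addresses the general case. It sorts eigenvectors into four types and finds that no runaway eigenvector lies in $\operatorname{null}(B)\cap\operatorname{null}(C)$. It then bounds the number of runaways by the codimension of that space. This last step needs the eigenspaces to be independent, which is not shown there and can fail for Hermitian pencils (Section 5.1). Our proof establishes independence directly, and then the classification is not needed.

**2.3. Sources of the Tools.** Proving invertibility by taking the real part of a quadratic form is a standard device. Mehl, Mehrmann, and Wojtylak use it for pencils whose coefficients have semidefinite Hermitian parts [6, Lemma 4.3]. The fact that our pencils can be singular only through a common null vector also follows from their description of Kronecker forms [6, Theorem 3.1(ii)]. Our exact count is an instance of a known criterion for a pencil to have index at most one; see [2, Lemma 1.2].

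Lemma 3.3 is the dimension count that underlies the inequalities of Weyl and Cauchy [4, 9]; see also [3]. Theorems 4.3 and 4.4 are essentially cases of those inequalities, for which [10] gives another short approach. We claim none of these tools as new. Our contribution is their use to shorten and complete the proofs of [1]. No result from the cited works is assumed in the proofs below.

## 3. Preliminaries

We use the eigenvalues defined in [1], and we spell out how they are counted.

**Definition 3.1.** Let $S,T\in\mathbb C^{n\times n}$ be Hermitian. A number $\lambda\in\mathbb C$ is an eigenvalue of $(S,T)$ if $Sv=\lambda Tv$ for some $v$ with $Tv\ne0$. The value $\infty$ is an eigenvalue if $Tv=0\ne Sv$ for some $v$. These are the *determined* eigenvalues, and those other than 1 are *runaways*. The nonzero vectors of
$$N=\operatorname{null}(S)\cap\operatorname{null}(T)$$
are the *indeterminate eigenvectors*.

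Both matrices vanish on $N$ and map $N^\perp$ into itself. Their restrictions to $N^\perp$ form the *reduced pencil*, which has the same determined eigenvalues and no common null vector.

**Definition 3.2.** The *eigenspace* of $\lambda$ is the null space of $S-\lambda T$ in the reduced pencil, or the null space of $T$ there if $\lambda=\infty$. Its dimension is the *multiplicity* of $\lambda$.

This geometric multiplicity is the one that the theorem of [1] requires (Section 5.2). We also use *algebraic* multiplicities, always saying so. For finite $\lambda$ this is the order of $\lambda$ as a root of $\det(S-zT)$ in the reduced pencil. For $\infty$ it is $\dim N^\perp$ minus the degree of that polynomial.

The rest of this section is needed only in Sections 4.2 and 4.3. Let $H$ be Hermitian, let $M$ be Hermitian positive semidefinite of rank $t$, and let $\operatorname{null}(M)\subseteq\operatorname{null}(H)$. The reduced pencil of $(H,M)$ acts on $\operatorname{range}(M)$, where $M$ is positive definite. On that space, take orthonormal eigenvectors $q_1,\dots,q_t$ of $M^{-1/2}HM^{-1/2}$ with eigenvalues $\lambda_1\le\dots\le\lambda_t$, and put $z_j=M^{-1/2}q_j$.

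Then $Hz_j=\lambda_jMz_j$, so the $\lambda_j$ are the determined eigenvalues of $(H,M)$. We denote them by $\lambda_j(H,M)$, and we write $\lambda_j(H)$ when $M=I$. For $x=\sum_jc_jz_j$ we have
$$x^*Mx=\sum_j|c_j|^2,\qquad x^*Hx=\sum_j\lambda_j|c_j|^2. \tag{3.1}$$
Adding a vector of $\operatorname{null}(M)$ to $x$ changes neither form. Hence $x^*Hx\in[\lambda_1,\lambda_t]$ whenever $x^*Mx=1$.

**Lemma 3.3.** *Let $H$ and $M$ be as above, and let $L\in\mathbb C^{\ell\times n}$ with $0\le\ell<t$. There are $x,y\in\operatorname{null}(L)$ with $x^*Mx=y^*My=1$ such that*
$$x^*Hx\le\lambda_{\ell+1}(H,M),\qquad y^*Hy\ge\lambda_{t-\ell}(H,M).$$

*Proof.* A system of $\ell$ homogeneous equations in $\ell+1$ unknowns has a nonzero solution. So $L$ annihilates a nonzero combination $x$ of $z_1,\dots,z_{\ell+1}$ and a nonzero combination $y$ of $z_{t-\ell},\dots,z_t$. Normalize both and apply (3.1). $\square$

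## 4. Spectral Theory

**4.1. The Number of Runaways.** We start with the main theorem. Claims 1–3 contain [1, Theorem 4.1], and Claim 4 is an addition. The assumption $1\le k+r<n$ made in [1] is not needed.

**Theorem 4.1.** *Let $A\in\mathbb C^{m\times n}$, $B\in\mathbb C^{k\times n}$, and $C\in\mathbb C^{r\times n}$. Put*
$$S=A^*A,\qquad \Delta=B^*B-C^*C,\qquad T=S+\Delta,\qquad \chi=\begin{bmatrix}B\\ C\end{bmatrix}.$$

1. *The multiplicities of the runaways of $(S,T)$ sum to at most $\operatorname{rank}(\Delta)\le\operatorname{rank}(\chi)\le k+r$.*
2. *Suppose that $T$ is nonsingular and that $1$ is not an eigenvalue of $(B^*B,C^*C)$. Then (a) $(S,T)$ has no indeterminate eigenvector, (b) $1$ has multiplicity $\dim\operatorname{null}(\chi)\ge n-k-r$, and (c) $0$ has multiplicity $\dim\operatorname{null}(A)$.*
3. *Every determined eigenvalue of $(A^*A,\ A^*A+B^*B)$ is finite and lies in $[0,1]$.*
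4. *The algebraic multiplicities of the runaways of $(S,T)$ sum to exactly $\operatorname{rank}(\Delta)$.*

*Proof.* **Claim 1.** Since $\operatorname{null}(\chi)\subseteq\operatorname{null}(\Delta)$, we have $\operatorname{rank}(\Delta)\le\operatorname{rank}(\chi)\le k+r$. Pass to the reduced pencil and let $d$ be its order. The rank of $\Delta$ is unchanged, because $\Delta$ vanishes on $N$.

The matrix $G=S+iT$ is invertible. Indeed, $Gv=0$ gives $v^*Sv=\operatorname{Re}(v^*Gv)=0$. As $S$ is semidefinite, $Sv=0$. Then $Tv=0$ as well, so $v=0$. With $K=G^{-1}T$ we get
$$S-\lambda T=G\bigl(I-(\lambda+i)K\bigr),\qquad T=GK. \tag{4.1}$$
Thus $-i$ is not an eigenvalue, and the eigenspace of each eigenvalue $\lambda$ is the eigenspace of $K$ for $1/(\lambda+i)$, read as $0$ when $\lambda=\infty$. The eigenspaces of a matrix are independent, so all the multiplicities sum to at most $d$. The eigenspace of 1 is $\operatorname{null}(\Delta)$, of dimension $d-\operatorname{rank}(\Delta)$. This leaves at most $\operatorname{rank}(\Delta)$ for the runaways.

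**Claim 2.** Since $T$ is nonsingular, $N=\{0\}$, which is (a). The eigenspace of 1 consists of the $v$ with $B^*Bv=C^*Cv$. Because 1 is not an eigenvalue of $(B^*B,C^*C)$, this equation holds exactly when both sides vanish, that is, when $\chi v=0$. This gives (b). The eigenspace of 0 is $\operatorname{null}(S)=\operatorname{null}(A)$, which gives (c).

**Claim 3.** Here $T=A^*A+B^*B$. An eigenvector $v$ of a determined eigenvalue is not in $N$, so $v^*Tv=\|Av\|_2^2+\|Bv\|_2^2>0$. Hence $Tv\ne0$, and the eigenvalue is $\|Av\|_2^2/(\|Av\|_2^2+\|Bv\|_2^2)\in[0,1]$.

This completes the proof of the theorem of [1].

**Claim 4.** Return to the reduced pencil of Claim 1. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $K$, repeated according to algebraic multiplicity. By (4.1),
$$\det(S-zT)=\det(G)\prod_j\bigl(1-(z+i)\mu_j\bigr).$$
So the map $\lambda\mapsto1/(\lambda+i)$ also preserves algebraic multiplicities, and these sum to $d$.

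It remains to show that the two multiplicities of the eigenvalue 1 agree. This means that $J=I-(1+i)K=-G^{-1}\Delta$ satisfies $\operatorname{null}(J^2)=\operatorname{null}(J)$. Suppose that $u=Jw$ and $Ju=0$. Then $\Delta u=0$, so
$$u^*Gu=-u^*\Delta w=-(\Delta u)^*w=0 .$$
Taking real parts gives $Su=0$. Hence $Tu=Su+\Delta u=0$, and $u=0$. $\square$

The proofs of Claims 1 and 4 compare the number of runaways with $\operatorname{rank}(T-S)$ for any Hermitian pencil in which $S$ is positive semidefinite. They therefore apply to replaced columns too.

**Theorem 4.2.** *Let $A=[\,D\ \ E\,]$ and $\tilde A=[\,D\ \ F\,]$, where $D\in\mathbb C^{m\times n}$ and $E,F\in\mathbb C^{m\times k}$. The pencil $(A^*A,\tilde A^*\tilde A)$ has at most $2k$ runaways, and $1$ has multiplicity at least $\operatorname{rank}(D)-k$.*

*Proof.* The matrix $\Delta=\tilde A^*\tilde A-A^*A$ is zero outside its last $k$ rows and last $k$ columns. Its rank is therefore at most $2k$, which bounds the number of runaways.

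For the second assertion we follow [1]. The vectors $\left[\begin{smallmatrix}v\\0\end{smallmatrix}\right]$ with $v\perp\operatorname{null}(D)$ and $(F-E)^*Dv=0$ form a subspace of $\operatorname{null}(\Delta)$ of dimension at least $\operatorname{rank}(D)-k$. The matrix $A$ is injective on this subspace, so it meets $N$ only in 0. Hence the multiplicity of 1, which is $\dim\operatorname{null}(\Delta)-\dim N$, is at least $\operatorname{rank}(D)-k$. $\square$

The bound stated in [1] is $n-k$. Theorem 4.2 gives it when $D$ has full column rank. It also holds for every $D$ if indeterminate directions are counted with the eigenvalue 1, since $\dim\operatorname{null}(\Delta)\ge(n+k)-2k$. Otherwise it can fail (Section 5.3).

**4.2. Inexact Preconditioners.** Next we consider a preconditioner $M$ that confines the unperturbed spectrum to an interval. Each bound comes from a single vector supplied by Lemma 3.3.

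**Theorem 4.3.** *Let $A$, $B$, $C$ be as in Theorem 4.1, and put $H=A^*A+B^*B-C^*C$. Let $M$ be Hermitian positive semidefinite of rank $t$, with $\operatorname{null}(M)$ contained in the null spaces of $A^*A$, $B^*B$, and $C^*C$. Suppose that the determined eigenvalues of $(A^*A,M)$ lie in $[\alpha,\beta]$. Then*
$$\lambda_{r+1}(H,M)\ge\alpha\ \text{ if } r<t,\qquad \lambda_{t-k}(H,M)\le\beta\ \text{ if } k<t.$$

*Proof.* Take $x$ from Lemma 3.3 with $L=C$, and $y$ from the lemma with $L=B$. Then
$$\alpha\le\|Ax\|_2^2\le x^*Hx\le\lambda_{r+1}(H,M),\qquad
\lambda_{t-k}(H,M)\le y^*Hy\le\|Ay\|_2^2\le\beta.\quad\square$$

For replaced columns, only the choice of $L$ changes.

**Theorem 4.4.** *Let $A$ and $\tilde A$ be as in Theorem 4.2, and put $H=\tilde A^*\tilde A$. Let $M$ be Hermitian positive semidefinite of rank $t>k$, with $\operatorname{null}(M)$ contained in the null spaces of $A^*A$ and $H$. Suppose that the determined eigenvalues of $(A^*A,M)$ lie in $[\alpha,\beta]$. Then*
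$$\lambda_{k+1}(H,M)\ge\alpha,\qquad\lambda_{t-k}(H,M)\le\beta.$$

*Proof.* Take $x$ and $y$ from Lemma 3.3 with $L=[\,0\ \ I_k\,]$. The matrices $A$ and $\tilde A$ agree on $\operatorname{null}(L)$, so
$$\alpha\le\|Ax\|_2^2=x^*Hx\le\lambda_{k+1}(H,M),\qquad
\lambda_{t-k}(H,M)\le y^*Hy=\|Ay\|_2^2\le\beta.\quad\square$$

The conditions $r<t$ and $k<t$ say only that the eigenvalues in question exist. In [1], each pair of bounds is written as one chain, such as $\alpha\le\lambda_{r+1}\le\lambda_{t-k}\le\beta$. The middle inequality is automatic when the indices are in order, that is, when $k+r<t$ in Theorem 4.3 and $2k<t$ in Theorem 4.4. It need not hold otherwise (Section 5.3).

**4.3. The Size of the Runaways.** The same lemma yields [1, Theorems 4.6 and 4.7].

**Theorem 4.5.** *Let $S=A^*A$, suppose that $T=A^*A+B^*B\in\mathbb C^{n\times n}$ is nonsingular, and put $\alpha=\|S\|_2$. For $1\le j\le n$, $\epsilon,\eta>0$, and $\gamma\ge0$:*

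1. *If $\lambda_j(S)\le\epsilon\alpha$, then $\lambda_j(S,T)\le\epsilon\,\kappa(T)$, where $\kappa(T)=\lambda_n(T)/\lambda_1(T)$.*
2. *If $\lambda_j(S)\ge\eta\alpha$ and $\|B^*B\|_2\le\gamma\alpha$, then $\lambda_j(S,T)\ge\eta/(1+\gamma)$.*

*Proof.* Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $S$, in increasing order of eigenvalue. Apply Lemma 3.3 to $(S,T)$ twice, to get $y\perp u_{j+1},\dots,u_n$ and $x\perp u_1,\dots,u_{j-1}$. Since $x^*Tx=y^*Ty=1$ and $\lambda_j(S)\ge0$,
$$\lambda_j(S,T)\le y^*Sy\le\lambda_j(S)\|y\|_2^2\le\frac{\lambda_j(S)}{\lambda_1(T)},$$
$$\lambda_j(S,T)\ge x^*Sx\ge\lambda_j(S)\|x\|_2^2\ge\frac{\lambda_j(S)}{\lambda_n(T)}.$$
The first claim now follows from $\alpha\le\lambda_n(T)$, and the second from $0<\lambda_n(T)\le(1+\gamma)\alpha$. $\square$

## 5. Examples

The small examples in this section explain the hypotheses and conventions used above.

**5.1. Semidefiniteness Is Essential.** Consider the standard singular Hermitian pencil (see [7, equation (3)])
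$$S-zT=\begin{bmatrix}0&1&-z\\1&0&0\\-z&0&0\end{bmatrix}.$$
Here $N=\{0\}$. The matrix $T-S$ has one positive and one negative eigenvalue, so it equals $B^*B-C^*C$ with $k=r=1$. Yet for every $\lambda\in\mathbb C$, the vector $v=(0,\lambda,1)^T$ satisfies $Sv=\lambda Tv$ and $Tv\ne0$. In the sense of Definition 3.1 there are infinitely many runaways.

A proof of Claim 1 must therefore use more about $A^*A$ than that it is Hermitian. Ours uses semidefiniteness once, to invert $G$.

**5.2. The Two Multiplicities Can Differ.** Let $A=\operatorname{diag}(1,0,1)$, $B=[\,0\ \ 1\ \ 0\,]$, and $C=[\,1\ \ {-1}\ \ 0\,]$. The hypotheses of Claim 2 hold, and $\det(S-zT)=-z^2(1-z)$. The eigenvalue 0 has algebraic multiplicity $2=\operatorname{rank}(\Delta)$, as Claim 4 predicts, while $\dim\operatorname{null}(A)=1$. So Claim 2(c) must be read with geometric multiplicity.

**5.3. The Rank and Index Conditions.** In Theorem 4.2, take $D=[\,0\ \ 0\,]$, $E=[1]$, and $F=[2]$. Then $n-k=1$, but the only determined eigenvalue is $1/4$.

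In Theorem 4.3, take $A=M=\operatorname{diag}(1,1,0)$, $B=[\,1\ \ 0\ \ 0\,]$, and $C=[\,0\ \ 1\ \ 0\,]$. Then $k+r=t=2<n$. Both bounds hold with $\alpha=\beta=1$, but $\lambda_{r+1}(H,M)=2$ exceeds $\lambda_{t-k}(H,M)=0$.

## 6. Conclusions

The main theorem of [1] reduces to counting the eigenvectors of one ordinary matrix, $(S+iT)^{-1}T$, formed on the complement of the common null space. The reduction covers singular and indefinite preconditioners, and it gives the exact algebraic number of runaways. The bounds for inexact semidefinite preconditioners and for the size of the runaways need only a diagonalization and one solution of an underdetermined linear system. We have not revisited the algorithms of [1] or its error bound for the direct solver.
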